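# A Framework for Combining Arbitrarily Many Objectives with Low-Dimensional Weights, and the Approximability of Random-Coefficients Logit Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation schemes of Mittal and Schulz apply to objectives built from a fixed number of linear functions. We give schemes for maximizing, under a knapsack constraint, a sum of arbitrarily many nonnegative terms. Each term is a function of bounded elasticity of a fixed number of linear functions, and the logarithms of the coefficients vary across terms in one or two dimensions. The main application is assortment optimization under the logit model with $d$ random coefficients and any number of explicitly listed customer types. Let $R$ be the ratio of the largest revenue to the smallest. For $d=1$ we obtain a polynomial-time approximation scheme when $R$ is bounded, and a quasi-polynomial-time scheme for all revenues. For $d=2$ we obtain a quasi-polynomial-time scheme when $R$ is polynomially bounded. The problem is APX-hard for $d=2$ with unrestricted revenues, and for $d=3$ even when every revenue is 1 or 2.

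*Subject classifications:* analysis of algorithms; combinatorial optimization; sums of ratios; assortment optimization.

## 1. Introduction

Many objective functions contain one term for each member of a large population. Consider a retailer who selects products for customers that choose according to logit models. Each customer type contributes a ratio of two linear functions to the expected revenue. A chain that selects store locations faces a similar sum, with one ratio for each neighborhood.

Mittal and Schulz (2013) gave a fully polynomial-time approximation scheme (FPTAS) for such problems when the number of terms is fixed. Their method enumerates an approximate Pareto-optimal frontier, so its running time is exponential in that number. In the usual demand models, however, types are numerous and are generated by a few parameters, such as price sensitivity or home location.

This paper shows how far the number of parameters can replace the number of terms. A polynomial-time approximation scheme (PTAS) returns a solution of value at least $(1-\epsilon)$ times the optimum, in polynomial time for each fixed $\epsilon>0$. A quasi-polynomial-time scheme (QPTAS) may take time $2^{(\log N)^{O(1)}}$ for fixed $\epsilon$, where $N$ is the input length. Logarithms are to base 2.

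### 1.1. Examples of Problems

**1.1.1. Assortment Optimization with Random Coefficients.** There are $n$ products and $m$ customer types. Product $j$ has revenue $r_j>0$, intercept $\alpha_j$ and attributes $t_j\in\mathbb Q^d$. Type $i$ has frequency $\lambda_i$ and coefficients $\beta_i\in\mathbb Q^d$. The goal is to choose a set $S$ of products that maximizes

$$g(S)=\sum_{i=1}^m\lambda_i\frac{\sum_{j\in S}r_jv_{ij}}{1+\sum_{j\in S}v_{ij}},\qquad v_{ij}=2^{\alpha_j+\beta_i\cdot t_j}.\tag{1}$$

This is the random-coefficients logit model (McFadden and Train 2000). Any number of attributes with nonrandom coefficients can be absorbed into $\alpha_j$. The weights $v_{ij}$ are part of the input, written in binary and rounded if necessary. We assume nothing about the distribution of the $\beta_i$.

Let $R=\max_jr_j/\min_jr_j$. We prove the following classification.

| Random coefficients | $R$ bounded by a constant | $R\le N^{O(1)}$ | $R$ unrestricted |
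|---|---|---|---|
| $d=1$ | PTAS | QPTAS | QPTAS |
| $d=2$ | QPTAS | QPTAS | APX-hard |
| $d\ge3$ | APX-hard, already for $R=2$ | APX-hard | APX-hard |

The schemes allow a knapsack constraint, and the hardness results need no constraint. Unless NP has quasi-polynomial-time algorithms, the table therefore decides the existence of a QPTAS in each of its cells.

**1.1.2. Competitive Facility Location.** Let $t_j$ be a candidate site and $\beta_i$ a demand point in the plane. Suppose that site $j$ has attraction $A_j\exp(-\|\beta_i-t_j\|^2/\sigma^2)$, and that demand is shared with existing competitors in proportion to attraction. We obtain a QPTAS for maximizing the captured demand under a budget.

### 1.2. Related Work

Rusmevichientong et al. (2014) show that assortment optimization under a mixture of logits is NP-hard with two types. For fixed $m$, Mittal and Schulz (2013) give an FPTAS based on the frontiers of Papadimitriou and Yannakakis (2000). Désir et al. (2022) give a capacitated FPTAS for fixed $m$. They also show that general mixtures are hard to approximate within $m^{1-\delta}$, building on Aouad et al. (2018). That result does not bound the number of random coefficients.

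For unbounded $m$, revenue-ordered assortments earn a $1/(1+\ln R)$ fraction of the unconstrained optimum (Berbeglia and Joret 2020). Pham and Mai (2024) obtain the fraction $(1-1/e)/R$ under a cardinality constraint. Algorithms are also known for other structured models, including locational choice (Gaur and Honhon 2006), a common logit model with nested consideration sets (Feldman and Topaloglu 2018), and consider-then-choose rankings (Aouad et al. 2021). Kallus and Udell (2020) study learning with low-rank logit utilities. We know of no earlier approximation scheme for general instances of (1) with unbounded $m$, even for $d=1$.

Combining random samples with planar separators to obtain a QPTAS is a technique from geometric packing and covering; see Adamaszek and Wiese (2013) and Mustafa et al. (2015). There, removing a separator leaves subproblems that do not interact. Here every product affects every term, and individually negligible products may together dominate a term. We summarize these distant effects, in the spirit of the fast multipole method (Greengard and Rokhlin 1987), and make the summaries part of the search.

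### 1.3. Overview of the Framework

The two-dimensional scheme has three stages.

1. Give each product a label that estimates its influence on the optimal value.
2. Split the labeled products recursively. Each split deletes little influence and leaves each term with large coefficients in at most one part.
3. Represent the other parts by short samples, and search over all consistent choices of splits and samples.

Section 2 states the general problem, and §3 develops this scheme. Section 4 treats one dimension, where approximate Pareto-optimal frontiers can be chained along a path. Section 5 derives the applications, and §6 proves the hardness results.

## 2. Preliminaries on Sums of Many Objectives

Fix constants $k,c\ge1$. An instance has positive rational weights $v_{ij}$ and rational multipliers $r_{j\ell}\in[1,R]$, where $i\in[m]$, $j\in[n]$, $\ell\in[k]$ and $R\ge2$. Product $j$ has size $s_j\ge0$, and the capacity is $C\ge0$. Put

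$$f_{i\ell}(S)=\sum_{j\in S}r_{j\ell}v_{ij},\qquad f_i=(f_{i1},\dots,f_{ik}).$$

The general problem is

$$\text{maximize } g(S)=\sum_{i=1}^mh_i(f_i(S))\quad\text{s.t. }\sum_{j\in S}s_j\le C.\tag{2}$$

Each $h_i:\mathbb R_+^k\to\mathbb R_+$ takes rational values at rational points, can be evaluated in polynomial time, and has *bounded elasticity*:

$$h_i(y')\ge\theta^ch_i(y)\quad\text{whenever }0<\theta\le1\text{ and }\theta y\le y'\le y/\theta.\tag{3}$$

This is a two-sided form of the growth condition of Mittal and Schulz. Ratios with a positive constant in the denominator satisfy it, as do products, minima and maxima.

We write $S^*$ for an optimal solution and OPT for its value. We assume that $S^*\ne\emptyset$ and $\mathrm{OPT}>0$, since the empty set can be tried separately. For $0<\epsilon<1$, let $\eta=\epsilon/(20(c+1))$.

**Definition 2.1.** The weights are *planar* if the input includes rationals $o_i,\alpha_j$ and points $\beta_i,t_j\in\mathbb Q^2$ such that

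$$|\log v_{ij}-o_i-\alpha_j-\beta_i\cdot t_j|\le1\quad\text{for all }i,j.$$

**Definition 2.2.** The weights are *ordered* if $v_{ij}v_{i'j'}\ge v_{ij'}v_{i'j}$ for all $i<i'$ and $j<j'$.

The second property is also called total positivity of order two. The weights in (1) are planar when $d=2$. When $d=1$, they are ordered after sorting the $\beta_i$ and the $t_j$. Lemma A.1 shows that rounding to rationals can preserve this.

We use two known tools. The first is state-space trimming (see Woeginger 2000).

**Lemma 2.3.** *Given a set $B$ of products and $y\ge1$ nonnegative linear functions of polynomial encoding length, one can compute in time $(N/\eta)^{O(y)}$ a family of subsets of $B$ with the following property. For every $S\subseteq B$, some member has no greater size and agrees with $S$ within a factor $1+\eta$ on each function.*

*Proof.* Process the products one at a time, extending each stored set in both ways. Group the sets by the intervals, between consecutive powers of $1+\eta/(2n)$, in which their function values lie. Treat zero separately. Keep one set of least size from each group. Each step adds a factor of at most $1+\eta/(2n)$ to the error. □

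**Theorem 2.4 (Lipton and Tarjan 1979).** *A planar graph with $p$ vertices and nonnegative vertex weights of total $W$ has a set of $O(\sqrt p)$ vertices whose removal leaves no component of weight greater than $2W/3$.*

## 3. The General Scheme for Planar Weights

### 3.1. Items and Splits

Two products belong to the same *class* if their values $\lfloor\log r_{j\ell}\rfloor$ agree for every $\ell$. The number $K$ of classes is at most $\min\{n,(1+\log R)^k\}$.

An *item* is a pair $e=(j,q)$ with $q\in\{0,\dots,\lceil\log n\rceil\}$. It inherits the class of $j$. Its *mass*, *density* and *score* are

$$\mu(e)=2^q,\qquad a_{i\ell}(e)=r_{j\ell}v_{ij}2^{-q},\qquad u_e(\beta)=\alpha_j+\beta\cdot t_j-q.$$

For $j$ in class $\kappa$, put $\rho_{i\kappa\ell}=2^{o_i+\lfloor\log r_{j\ell}\rfloor}$. Every item $e$ of that class satisfies

$$\rho_{i\kappa\ell}2^{u_e(\beta_i)-1}\le a_{i\ell}(e)\le\rho_{i\kappa\ell}2^{u_e(\beta_i)+2}.\tag{4}$$

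A *labeled solution* $X$ is a set of items containing at most one item of each product. We evaluate it as the corresponding set of products, so $f_{i\ell}(X)=\sum_{e\in X}\mu(e)a_{i\ell}(e)$.

With $C_0$ a sufficiently large absolute constant, set

$$L=\lceil\log(3nR)\rceil,\qquad H=\lceil\log_{3/2}(3n)\rceil,\qquad\gamma=\frac{\eta^2}{3kH},$$

$$z=\lceil C_0K^3L^4/\gamma^2\rceil,\qquad\Lambda=4Kz/\gamma.$$

A *split* of an item set $I$ uses a nonempty set $T\subseteq I$ of at most $Kz$ items and a set $Y\subset\mathbb R^2$ of at most $z$ points. Define the convex functions

$$U=\max_{e\in T}u_e,\qquad U_\kappa=\max\Big\{U-L,\ \max_{e\in T\cap\kappa}u_e\Big\},$$

where an empty maximum is $-\infty$. An item $e\in I$ of class $\kappa$ is

- *deleted* if $u_e(y)>U_\kappa(y)$ for some $y\in Y$;
- *prominent at $\beta$* if $u_e(\beta)>U_\kappa(\beta)+1$.

Form a graph on the surviving items. Join two items if they belong to the same product, or if both are prominent at the same point $\beta_i$. Order the components by their least product index. The split also designates one component. Its three *children* are the union of the earlier components, the designated component, and the union of the later components.

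Different children contain items of different products. Each term $i$ is *routed* to the child containing the surviving items prominent at $\beta_i$, or to the first child if there are none.

**Lemma 3.1.** *Let $X\subseteq I$ be a nonempty labeled solution of mass $M\le3n$, with mass $M_\kappa$ in class $\kappa$. Let the terms have weights $g_i\ge0$. There is a split of $I$ such that:*

*(a) the deleted items of $X$ have mass at most $\gamma M$;*

*(b) each child contains at most $2M/3$ of the mass of $X$, or consists of items of a single product;*

*(c) apart from exceptional terms of total weight at most $\gamma\sum_ig_i$, every term satisfies*

$$M_\kappa\rho_{i\kappa\ell}2^{U_\kappa(\beta_i)}\le\Lambda f_{i\ell}(X)\quad\text{for all }\kappa,\ell.\tag{5}$$

*Proof.* **Choosing $T$.** For each class with $M_\kappa>0$, draw $z$ items independently from $X\cap\kappa$, with probabilities $\mu(e)/M_\kappa$. Let $T$ be the set of items drawn.

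As $(y,\theta)$ ranges over $\mathbb R^3$, there are at most $(n+1)^3$ sets of the form $\{e\in X:u_e(y)>\theta\}$. Put $\xi=z^{-1}\ln(4(n+1)^4)$. By a union bound, with probability at least $3/4$ the sample of each class $\kappa$ meets every such set whose mass in that class exceeds $\xi M_\kappa$. In that event,

$$\mu\{e\in X\cap\kappa:u_e(y)>U_\kappa(y)\}\le\xi M_\kappa\quad\text{for all }y,\kappa.\tag{6}$$

For a sampled class, let $\theta_{i\kappa}=\max_{e\in T\cap\kappa}u_e(\beta_i)$. Put $\zeta=2/\Lambda$. Call term $i$ exceptional if, for some sampled class,

$$\mu\{e\in X\cap\kappa:u_e(\beta_i)\ge\theta_{i\kappa}\}<\zeta M_\kappa.$$

For fixed $i$ and $\kappa$, this requires drawing an item from the largest upper level set of $e\mapsto u_e(\beta_i)$ in $X\cap\kappa$ that has mass below $\zeta M_\kappa$. Hence $i$ is exceptional with probability at most $Kz\zeta=\gamma/2$. By Markov's inequality, with probability at least $1/2$ the exceptional terms weigh at most $\gamma\sum_ig_i$. Fix a sample for which this and (6) both hold.

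For a term that is not exceptional and a sampled class $\kappa$, (4) gives

$$f_{i\ell}(X)\ge\zeta M_\kappa\rho_{i\kappa\ell}2^{\theta_{i\kappa}-1}.$$

The item attaining $U(\beta_i)$ belongs to $X$, so also

$$f_{i\ell}(X)\ge2^{o_i+U(\beta_i)-1}\ge\tfrac12M_\kappa\rho_{i\kappa\ell}2^{U(\beta_i)-L}.$$

These two inequalities prove (c), which is trivial when $M_\kappa=0$.

**Constructing a separator.** The region $\Omega_e$ in which $e$ is prominent is convex. The regions of items of the same product are nested. For each product $j$ that has an item in $I$ with a nonempty region, choose a point $b_j$ common to all such regions. Give $b_j$ the mass of the item of $j$ in $X$, or zero if there is none.

Take a box containing all $b_j$ and $\beta_i$ in its interior. The affine pieces of $U$ divide the box into at most $|T|$ convex polygons. By Euler's formula, these can be triangulated with $O(|T|)$ triangles. Assign each $b_j$ to a triangle containing it, and apply Theorem 2.4 to the planar graph in which triangles sharing a side are adjacent.

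Let $\Gamma$ consist of the sides of the $O(\sqrt{Kz})$ separator triangles, together with one vertical chord in each of them. The chord passes through a weighted median of the points $b_j$ inside that triangle. Call a component of the open box minus $\Gamma$ a *face*.

Every face contains points $b_j$ of total mass at most $2M/3$. Indeed, a face inside a separator triangle contains mass at most $M/2$. Any other face avoids the separator triangles. It remains connected when the vertices of the triangulation are removed, so the triangles it meets lie in one component of the separated graph.

**Choosing $Y$.** On each segment of $\Gamma$, the function $U$ is affine. Thus $U_\kappa-U$ is convex there, with values in $[-L,0]$. The segment can therefore be cut into at most $2L$ pieces, on each of which $U_\kappa-U$ varies by at most 1.

Let $Y$ consist of the endpoints of these pieces, over all segments and classes. Then $|Y|=O(KL\sqrt{Kz})$, and

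$$|Y|\xi=O(K^{3/2}L^2/\sqrt z)\le\gamma$$

for large enough $C_0$. In particular $|Y|\le z$, and (6) gives (a).

Suppose that an item $e$ of class $\kappa$ is prominent at a point $\beta$ of one of the pieces for $\kappa$. Since $u_e-U$ is affine on that piece, one endpoint $y$ satisfies

$$(u_e-U)(y)\ge(u_e-U)(\beta)>(U_\kappa-U)(\beta)+1\ge(U_\kappa-U)(y).$$

So $e$ is deleted. Consequently, the region of every surviving item avoids $\Gamma$.

If a surviving item of product $j$ is prominent at $\beta_i$, convexity now puts $b_j$ and $\beta_i$ in the same face. A component of the item graph involving several products therefore has all its points $b_j$ in one face, and contains at most $2M/3$ of the mass of $X$. Designate a weighted median component. The other two children then contain mass at most $M/2$ each, which proves (b). □

### 3.2. Sketches and Plans

Put $\delta=\eta/(32H^2K\Lambda)$ and $z'=\lceil\delta^{-2}\ln(4kmn)\rceil$.

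A *sketch* $\sigma$ on an item set $I$ specifies an integer $M_\kappa(\sigma)\in[0,3n]$ for each class. If this integer is positive, the sketch also lists $z'$ items of $I\cap\kappa$, with repetitions allowed, each carrying weight $M_\kappa(\sigma)/z'$. Let $f_{i\ell}(\sigma)$ be the weighted sum of the densities $a_{i\ell}$ of the listed items.

A *plan* is a rooted tree of depth at most $H$. Each node $\nu$ has an item set $I_\nu$ and a sketch $\sigma_\nu$ on it, and the root has all items. Each internal node has a split, which determines its three children. Each leaf selects at most one of its items. The items selected at or below $\nu$ form a labeled solution $X_\nu$, and we write $X$ for the one at the root. Define

$$w_{i\ell}(\nu)=\sum_{\kappa:M_\kappa(\sigma_\nu)>0}M_\kappa(\sigma_\nu)\max_{e\in I_\nu\cap\kappa}a_{i\ell}(e).$$

A plan must satisfy two consistency conditions.

1. The sketch of a leaf consists of copies of its selected item $e$, with total weight $\mu(e)$. It is zero if nothing is selected.
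2. At an internal node $\nu$ with children $\nu'$, we have $M_\kappa(\sigma_\nu)=\sum_{\nu'}M_\kappa(\sigma_{\nu'})$ for every class, and

$$\Big|f_{i\ell}(\sigma_\nu)-\sum_{\nu'}f_{i\ell}(\sigma_{\nu'})\Big|\le2\delta w_{i\ell}(\nu)\quad\text{for all }i,\ell.$$

The splits route term $i$ from the root to a leaf $\nu_i$. Let $\mathcal N_i$ be the set of siblings of the nodes on that path, and put

$$F_{i\ell}=f_{i\ell}(\sigma_{\nu_i})+\sum_{\nu\in\mathcal N_i}f_{i\ell}(\sigma_\nu),\qquad E_{i\ell}=2\delta H\sum_{\nu\in\mathcal N_i}w_{i\ell}(\nu).$$

Term $i$ receives *credit* $h_i(F_i)$ if $E_{i\ell}\le\eta F_{i\ell}$ for every $\ell$, and zero otherwise. The *value* of the plan is its total credit, and its *size* is the size of $X$.

**Lemma 3.2.** *Every plan satisfies $|F_{i\ell}-f_{i\ell}(X)|\le E_{i\ell}$. Moreover, $g(X)$ is at least $(1-\eta)^c$ times the value of the plan.*

*Proof.* At an internal node, $\sum_{\nu'}w_{i\ell}(\nu')\le w_{i\ell}(\nu)$. By induction, a node of height $p$ therefore satisfies

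$$|f_{i\ell}(\sigma_\nu)-f_{i\ell}(X_\nu)|\le2\delta p\,w_{i\ell}(\nu).$$

The sets $X_\nu$ with $\nu\in\mathcal N_i\cup\{\nu_i\}$ partition $X$, which gives the first claim. The second follows by applying (3) to each credited term. □

**Lemma 3.3.** *Some plan has size at most $C$ and value at least $(1-2\eta)^{c+1}\mathrm{OPT}$.*

*Proof.* Let $g_i=h_i(f_i(S^*))$ and $f^*_{i\ell}=f_{i\ell}(S^*)$. Define the influence of $j\in S^*$ by

$$\omega_j=\frac1{k\,\mathrm{OPT}}\sum_ig_i\sum_\ell\frac{r_{j\ell}v_{ij}}{f^*_{i\ell}}.$$

The influences sum to 1. Label $j$ so that its mass is the least power of two that is at least $\max\{1,n\omega_j\}$. The resulting labeled solution $X^*$ has mass at most $3n$.

Build the tree from the root. If $X^*\cap I_\nu$ has at most one item, make $\nu$ a leaf that selects this set. Otherwise apply Lemma 3.1 to $X^*\cap I_\nu$, giving weight $g_i$ to the terms routed to $\nu$ and zero to the others. By (b), the depth is at most $H$. The selected set $X$ is contained in $X^*$, so its size is at most $C$.

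To obtain $\sigma_\nu$, use the class masses of $X_\nu$, and draw the listed items from $X_\nu\cap\kappa$ in proportion to mass. Fix $i,\ell,\kappa$. By Hoeffding's inequality, the error in class $\kappa$ exceeds $\delta$ times its contribution to $w_{i\ell}(\nu)$ with probability at most $2\exp(-2\delta^2z')$. A union bound gives a sketch with

$$|f_{i\ell}(\sigma_\nu)-f_{i\ell}(X_\nu)|\le\delta w_{i\ell}(\nu)\quad\text{for all }i,\ell.$$

These sketches satisfy both consistency conditions.

Nodes at the same depth have disjoint item sets and receive disjoint sets of terms. By (a), the products of $X^*\setminus X$ thus have mass at most $3n\gamma H$, and influence at most $3\gamma H$. It follows that

$$\sum_ig_i\sum_\ell\Big(1-\frac{f_{i\ell}(X)}{f^*_{i\ell}}\Big)\le3k\gamma H\,\mathrm{OPT}=\eta^2\mathrm{OPT}.$$

Hence the terms with $f_{i\ell}(X)<(1-\eta)f^*_{i\ell}$ for some $\ell$ weigh at most $\eta\,\mathrm{OPT}$. By (c), the terms that are exceptional somewhere on their path weigh at most $\gamma H\,\mathrm{OPT}\le\eta\,\mathrm{OPT}$.

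Take any other term $i$ and an internal node on its path. The two children to which $i$ is not routed contain no item prominent at $\beta_i$. By (4), their items of class $\kappa$ have density at most $8\rho_{i\kappa\ell}2^{U_\kappa(\beta_i)}$. By (5), their values $w_{i\ell}$ sum to at most $8K\Lambda f^*_{i\ell}$. Therefore

$$E_{i\ell}\le16\delta H^2K\Lambda f^*_{i\ell}=\tfrac\eta2f^*_{i\ell}.$$

Lemma 3.2 now gives $|F_{i\ell}-f^*_{i\ell}|\le2\eta f^*_{i\ell}$, and so $E_{i\ell}\le\eta F_{i\ell}$. The term receives credit at least $(1-2\eta)^cg_i$. Summing over these terms proves the lemma. □

### 3.3. The Scheme

**Theorem 3.4.** *For planar weights, a $(1-\epsilon)$-approximate solution of (2) can be found deterministically in time $2^{(\log(NR)/\epsilon)^{O(1)}}$, where the exponent depends only on $k$.*

*Proof.* Fix the splits above a node $\nu$, and the sketches of all nodes on the path to $\nu$ and of their siblings. The consistency conditions below $\nu$, and the credits of the terms routed to $\nu$, then depend only on the subtree at $\nu$. The following recursion returns a list of such subtrees with their sizes and values.

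1. If the sketch of $\nu$ permits it, record the subtree in which $\nu$ is a leaf.
2. If the depth is less than $H$, try every split and every consistent triple of child sketches. Recurse on the children and combine their lists.
3. Group the resulting values between consecutive powers of $1+\eta/H$, treating zero separately. Keep one subtree of least size from each group.

Run this for every root sketch, and return the selected products of the best plan of size at most $C$. Trimming loses a factor of at most $(1+\eta/H)^H\le1/(1-\eta)$. By Lemmas 3.2 and 3.3, the output has value at least

$$(1-\eta)^{c+1}(1-2\eta)^{c+1}\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$

Each credit has encoding length polynomial in $N$ and $1/\epsilon$, so the trimmed lists have polynomial length. A point of $Y$ matters only through the signs of the affine functions $u_e-u_{e'}$ and $u_e-u_{e'}+L$. It suffices to try one point from each cell, of any dimension, of the corresponding arrangement of polynomially many lines.

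A call therefore makes $N^{O(Kz+Kz')}$ recursive calls. The depth is $H$, and $K,z,z',H$ are all polynomial in $\log(NR)/\epsilon$. □

## 4. A PTAS for Ordered Weights

Write $D_i(S)=\sum_{j\in S}v_{ij}$. Suppose that every product of $S$ precedes every product of a nonempty set $S'$. Summing the inequalities of Definition 2.2 shows that

$$D_i(S)/D_i(S')\text{ is nonincreasing in }i.\tag{7}$$

Let $0<\tau\le\eta/(4R)$. A *chain* consists of

- consecutive intervals $B_1,\dots,B_{P+1}$ that partition $[n]$, of which the last may be empty;
- sets $S_p\subseteq B_p$;
- indices $1=i_1<\dots<i_{P+1}=m+1$.

With $S_0=\emptyset$, we require

$$\max\{D_{i_p}(S_{p-1}),D_{i_p}(S_{p+1})\}\le2\tau D_{i_p}(S_p)\quad\text{for }1\le p\le P.\tag{8}$$

*Phase $p$* consists of the terms $i$ with $i_p\le i<i_{p+1}$.

**Lemma 4.1.** *Let $S$ be the union of the sets of a chain. For $i$ in phase $p$,*

$$D_i\big(S\setminus(S_p\cup S_{p+1})\big)\le4\tau D_i(S_p\cup S_{p+1}).$$

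*Consequently, $f_{i\ell}(S)\le(1+\eta)f_{i\ell}(S_p\cup S_{p+1})$.*

*Proof.* By (7) and (8), $D_i(S_{q-1})\le2\tau D_i(S_q)$ for $q\le p$, and $D_i(S_{q+1})\le2\tau D_i(S_q)$ for $p<q\le P$. Sum the two geometric series. The second claim follows because the multipliers lie in $[1,R]$. □

**Lemma 4.2.** *There are intervals $B_p$, indices $i_p$, and sets $A_p$ of $O(\eta^{-1}\log(R/\tau))$ terms with the following property. Suppose that each $S_p\subseteq B_p$ agrees with $S_p^*=S^*\cap B_p$ within a factor $1+\eta$ on $D_i$ and on all $f_{i\ell}$, for $i\in A_p$. Then the $S_p$ form a chain, and every $i$ in phase $p$ satisfies*

$$|f_{i\ell}(S_p\cup S_{p+1})-f_{i\ell}(S^*)|\le10\eta f_{i\ell}(S^*).$$

*Proof.* Let $\pi_i(B)=D_i(S^*\cap B)/D_i(S^*)$. Start with $i_1=1$ and $j_0=0$. Given $i_p$, let $j_p$ be the largest index with $\pi_{i_p}([j_p,n])>\tau$. Let $i_{p+1}$ be the first $i>i_p$ with $\pi_i([1,j_p])\le\tau$. If there is none, set $P=p$ and $i_{P+1}=m+1$. The $j_p$ increase strictly. Put $B_p=(j_{p-1},j_p]$ and $B_{P+1}=(j_P,n]$.

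The distribution $\pi_{i_p}$ has mass at most $\tau$ on each side of $B_p$. We include $i_p$ in $A_p$ for $p\le P$. Then (8) holds, because $(1+\eta)^2/(1-2\tau)\le2$. In particular, the $S_p^*$ form a chain.

Every $i$ in phase $p$ has $\pi_i([1,j_p])>\tau$ by construction, and $\pi_i([j_p,n])>\tau$ by (7). The ratio $v_{ij}/v_{ij_p}$ is nonincreasing in $i$ for $j\le j_p$, and nondecreasing for $j\ge j_p$.

Put $W_i=D_i(S^*)/v_{ij_p}$, and take $i\le i'$ in the phase. Summing the ratios over $j\in S^*$ with $j\le j_p$ gives $\tau W_{i'}\le W_i$. Summing over $j\ge j_p$ gives $\tau W_i\le W_{i'}$. Thus $W\le W_i\le W/\tau$, where $W$ is the minimum over the phase.

The $2k$ functions

$$i\mapsto W+f_{i\ell}(S_q^*)/v_{ij_p},\qquad q\in\{p,p+1\},\ \ell\in[k],\tag{9}$$

are monotone on the phase, with values in $[W,(1+R/\tau)W]$. Divide the phase into $O(\eta^{-1}\log(R/\tau))$ runs, on each of which all these functions vary by a factor of at most $1+\eta$. Include the endpoints of the runs in $A_p$ and $A_{p+1}$.

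If $S_q^*$ is replaced by $S_q$, the function (9) remains monotone. At the endpoints of a run it changes by a factor of at most $1+\eta$. Inside the run it therefore changes by a factor of at most $(1+\eta)^2\le1+3\eta$. Summing over the two values of $q$ gives

$$|f_{i\ell}(S_p\cup S_{p+1})-f_{i\ell}(S_p^*\cup S_{p+1}^*)|\le3\eta\big(2Wv_{ij_p}+f_{i\ell}(S^*)\big)\le9\eta f_{i\ell}(S^*).$$

Lemma 4.1, applied to the $S_p^*$, completes the proof. □

**Theorem 4.3.** *For ordered weights, a $(1-\epsilon)$-approximate solution of (2) can be found in time $(N/\epsilon)^{O(\epsilon^{-1}\log(R/\epsilon))}$. This is a PTAS when $R$ is bounded.*

*Proof.* Take $\tau=\eta/(4R)$. For every interval $B$ and every set $A$ of terms within the size bound of Lemma 4.2, apply Lemma 2.3 to the functions $D_i$ and $f_{i\ell}$ with $i\in A$. Call all the resulting sets *candidates* for $B$.

Build an acyclic graph with nodes $(B,S,a)$, where $S$ is a candidate for $B$ and $a\in[m+1]$. There is an arc to $(B',S',a')$ if $B'$ immediately follows $B$, $a<a'$, and the inequalities of (8) between $S$ and $S'$ hold. The arc has value

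$$\sum_{a\le i<a'}h_i(f_i(S\cup S')).$$

Chains of candidates correspond to paths that cover $[n]$ and run from $a=1$ to $a=m+1$. By Lemma 4.2 and (3), one such path has size at most $C$ and value at least $(1-10\eta)^c\mathrm{OPT}$.

Trimming lists of sizes and values as in Theorem 3.4, with ratio $1+\eta/m$, finds a feasible path with at least $1-\eta$ times this value. By Lemma 4.1, its union has objective value at least $(1+\eta)^{-c}$ times the path value. The product of the three factors is at least $1-\epsilon$. The running time is polynomial in the number of candidates and in $N/\epsilon$. □

## 5. Approximation Schemes for Assortment and Location Problems

### 5.1. Bounded Revenue Ratios

Scale the smallest revenue to 1, and take

$$r_{j1}=r_j,\qquad r_{j2}=1,\qquad h_i(y_1,y_2)=\frac{\lambda_iy_1}{v_{i0}+y_2}.$$

Condition (3) holds with $c=2$ for every no-purchase weight $v_{i0}>0$. Theorems 3.4 and 4.3 give the following.

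**Corollary 5.1.** *Problem (1) with a knapsack constraint has a PTAS when $d=1$ and $R$ is bounded. It has a QPTAS when $d=2$ and $R\le2^{(\log N)^{O(1)}}$. Both statements allow an arbitrary positive no-purchase weight for each type.*

For the location problem, expanding $\|\beta_i-t_j\|^2$ shows that the attractions are planar. The competitors' total attraction plays the role of $v_{i0}$.

**Corollary 5.2.** *The budgeted location problem of §1.1.2, with Gaussian distance decay and positive competitor attractions, has a QPTAS.*

### 5.2. One Random Coefficient and Arbitrary Revenues

With unrestricted revenues, a product can earn much from types that rarely buy it. We handle these earnings through additional linear functions.

**Theorem 5.3.** *For $d=1$ and arbitrary revenues, problem (1) with a knapsack constraint can be approximated within $1-\epsilon$ in time $(N/\epsilon)^{O(\epsilon^{-1}\log(2n/\epsilon))}$.*

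*Proof.* We obtain the guarantee $1-O(\eta)$ and then take $\eta$ to be a small multiple of $\epsilon$. Discard products that do not fit alone, and write $D_i^*=D_i(S^*)$.

**Negligible pairs.** Call $(i,j)$ with $j\in S^*$ *negligible* if $1+D_i^*>(n/\eta)(1+v_{ij})$. The negligible pairs of product $j$ earn at most $(\eta/n)g(\{j\})$, so all negligible pairs together earn at most $\eta\,\mathrm{OPT}$. Every other pair satisfies

$$1+D_i^*\le2n/\eta\qquad\text{or}\qquad v_{ij}\ge\eta D_i^*/(2n).\tag{10}$$

**Small denominators.** Each column of $v$ is monotone in $i$, so $D_i^*=D_i^-+D_i^+$ with $D^-$ nonincreasing and $D^+$ nondecreasing. Round each $\frac12+D_i^\pm$ up to a power of $1+\eta$, using $\infty$ when it exceeds $2n/\eta$. Let $b_i$ be the sum of the two rounded numbers. By monotonicity there are only $(m+1)^{O(\eta^{-1}\log(n/\eta))}$ possibilities for $b$, and we try them all.

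Call $i$ *thin* if $b_i<\infty$. For the correct guess, every type satisfying the first alternative in (10) is thin. Moreover, thin types satisfy $1+D_i^*\le b_i\le(1+\eta)(1+D_i^*)$.

**The path problem.** Use the construction of §4 with $k=1$, $f_{i1}=D_i$ and $\tau=\eta/(10n)$. Keep an arc only if $1+D_i(S\cup S')\le(1+10\eta)b_i$ throughout its phase. Give a chain with union $S$ the value

$$\sum_{i\text{ thin}}\frac{\lambda_i\sum_{j\in S}r_jv_{ij}}{b_i}+\sum_p\sum_{\substack{i\text{ in phase }p\\ i\text{ not thin}}}\frac{\lambda_i\sum_{j\in S_p\cup S_{p+1}}r_jv_{ij}}{1+D_i(S_p\cup S_{p+1})}.$$

This is a sum of node and arc values. For every guess, Lemma 4.1 shows that $g(S)$ is at least $1-O(\eta)$ times this value.

Now take the correct guess and the phases of Lemma 4.2. Define the linear function $\psi_p$ with coefficients

$$\psi_p(j)=r_j\sum_i\frac{\lambda_iv_{ij}}{1+D_i^*},$$

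where $i$ ranges over the types that are thin or lie in phase $p-1$ or $p$. By Lemma 4.1, a pair with $i$ in phase $p$ that satisfies the second alternative in (10) has $j\in B_p\cup B_{p+1}$. Therefore

$$\sum_p\psi_p(S_p^*)\ge(1-\eta)\mathrm{OPT}.$$

Every chain described in Lemma 4.2 passes the arc test and has value at least $(1-O(\eta))\sum_p\psi_p(S_p)$. It remains to supply candidates that also preserve $\psi_p$.

**Additional candidates.** Take a chain $(\hat S_p)$ of the original candidates as in Lemma 4.2. In $\psi_p$, replace $1+D_i^*$ by $b_i$ for thin types, and by $1+D_i(\hat S_{p-1}\cup\hat S_p\cup\hat S_{p+1})$ for the others. Sets beyond the ends of the chain are empty. By Lemmas 4.1 and 4.2, each coefficient changes by a factor $1\pm O(\eta)$.

The modified function is determined by $b$, an interval of types, and at most three original candidates. Enumerate all functions of this form, and repeat the candidate construction with each one as an extra function in Lemma 2.3. The enlarged graph has a feasible path of value $(1-O(\eta))\mathrm{OPT}$, and its size is within the stated bound. We search it as in Theorem 4.3. □

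## 6. Hardness for Two and Three Random Coefficients

Maximum independent set and maximum cut are APX-hard on cubic graphs (Alimonti and Kann 2000). In both reductions, $G$ is a cubic graph on the vertices $1,\dots,V$, and there are $n=4V$ products. All exponents are polynomially bounded integers, so the instances have polynomial length. We leave the $\lambda_i$ unnormalized, which only scales $g$.

### 6.1. Two Coefficients and Unrestricted Revenues

As in Aouad et al. (2018), a product will earn one unit unless an earlier neighbor is offered. The new step is to realize this with two coefficients.

**Theorem 6.1.** *The unconstrained problem (1) is APX-hard for $d=2$ and unrestricted revenues.*

*Proof.* Subdivide every edge of $G$ twice, obtaining a graph $G'$ on $n$ vertices. This increases the independence number by exactly $3V/2$. Moreover, an independent set of $G'$ yields one of $G$ that is smaller by at most $3V/2$ (Poljak 1974).

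Keep the numbers of the original vertices, and number the three new neighbors of vertex $w$ by $V+3w-2,\dots,V+3w$. The neighbors of any vertex $j$ that are larger than $j$ now form an interval $[p_j,q_j]$. If there are none, put $p_j=q_j=n+1$.

Create one product and one type for each vertex of $G'$. The concave quadratic

$$Q_j(x)=(2x-2p_j+1)(2q_j+1-2x)$$

is at least 1 at the integers in $[p_j,q_j]$, and at most $-1$ at all other integers. Also $0<Q_j'(j)\le8n$. Put

$$M=12n^2,\qquad u_{ij}=\left\lceil\frac{2Mj}{Q_j'(j)}\right\rceil Q_j(i),$$

$$v_{ij}=2^{u_{ij}},\qquad\lambda_i=2^{-Mi^2},\qquad r_j=2^{Mj^2-u_{jj}}.$$

Since $u_{ij}$ is quadratic in $i$, this is an instance with $\beta_i=(i,i^2)$. The factor multiplying $Q_j(i)$ is at least $n$. Hence $v_{ij}\ge2^n$ if $j$ is a smaller neighbor of $i$, and $v_{ij}\le2^{-n}$ otherwise.

The derivative of $u_{ij}$ with respect to $i$ at $i=j$ lies in $[2Mj,2Mj+8n]$. Concavity gives

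$$\log(\lambda_ir_jv_{ij})\le-M(i-j)^2+8n|i-j|.$$

So $\lambda_ir_jv_{ij}\le2^{-n}$ for $i\ne j$, whereas $\lambda_jr_jv_{jj}=1$.

Let $S^\circ$ consist of the members of $S$ with no smaller neighbor in $S$. The bounds above imply

$$\big|g(S)-|S^\circ|\big|\le2n^22^{-n}.$$

The set $S^\circ$ is independent, and it equals $S$ when $S$ is independent. Since $G$ has an independent set of size at least $V/4$, a $(1-\epsilon)$-approximate assortment yields a $(1-7\epsilon-o(1))$-approximate independent set of $G$. □

### 6.2. Three Coefficients and Two Revenues

We use the neighborliness of the moment curve in $\mathbb R^4$. Cohen-Addad et al. (2018) used this curve to prove lower bounds for clustering.

**Theorem 6.2.** *The unconstrained problem (1) is APX-hard for $d=3$, even when every revenue is 1 or 2.*

*Proof.* Identify products with integers. Vertex $w$ has *cheap* products $16w$ and $16w+8$, of revenue 1. It also has *expensive* products $16w-2$ and $16w+10$, of revenue 2.

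Product $x$ has attributes $(x,x^2,x^3)$ and intercept $-nx^4$. Every integer quartic $Q$ with leading coefficient $-1$ then defines a type with weights $2^{n(Q(x)-Q(0))}$. Regard 0 as the no-purchase option. With probability at least $1-n2^{-n}$, this type chooses a maximizer of $Q$ on $S\cup\{0\}$. Treating that event as certain changes the revenue below by $o(1)$.

For each vertex $w$, create a type of frequency 3 with

$$Q(x)=-x^2(x-16w+1)(x-16w-9).$$

This polynomial is positive at the cheap products of $w$ and negative at all other products. The type pays 1 if a cheap product of $w$ is offered, and nothing otherwise.

For each edge $\{w,w'\}$, create two types of frequency 1 with

$$Q(x)=-(x-a)^2(x-b)^2,\qquad(a,b)\in\{(16w,16w'+8),\ (16w+8,16w')\}.$$

Put $\Delta=|a-b|\ge8$. Every other multiple of 8, including 0, has $|(x-a)(x-b)|\ge4\Delta$. The expensive product at distance 2 from $a$ has $|(x-a)(x-b)|\le2(\Delta+2)<4\Delta$. Thus the type pays 1 if $a$ or $b$ is offered. Otherwise it pays at most 2, with equality when all expensive products are offered.

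We may therefore offer all expensive products. If a vertex has no cheap product on offer, adding one gains 3 and loses at most 3. If it has both, removing one loses nothing. So every assortment can be converted, without loss, into one with exactly one cheap product per vertex.

Such an assortment defines a cut of $G$, and its revenue is $6V$ plus the size of that cut. The maximum cut has at least $3V/4$ edges. A $(1-\epsilon)$-approximate assortment therefore yields a $(1-9\epsilon-o(1))$-approximate cut. □

## 7. Conclusion

A sum of arbitrarily many objectives of bounded elasticity admits approximation schemes under a knapsack constraint when its weights vary in at most two dimensions and its multipliers have moderate range. For random-coefficients logit, the reductions show that neither restriction can be dropped from the two-dimensional result, unless NP has quasi-polynomial-time algorithms. We have not determined whether the quasi-polynomial entries of the table can be improved to polynomial time, or whether one random coefficient permits an FPTAS.

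## Appendix

**Lemma A.1.** *Every ordered real matrix with entries in $[2^{-N},2^N]$ agrees entrywise, within a factor $1+\eta$, with an ordered rational matrix of length polynomial in $N$ and $\log(1/\eta)$.*

*Proof.* A positive matrix is ordered exactly when all cross ratios $x_{ij}=v_{ij}v_{i+1,j+1}/(v_{i,j+1}v_{i+1,j})$ are at least 1. Moreover,

$$v_{ij}=\frac{v_{i1}v_{1j}}{v_{11}}\prod_{i'<i,\ j'<j}x_{i'j'}.$$

Round the first row, the first column and the cross ratios upward to rationals, with relative error at most $\eta/(8mn)$. Define the new matrix by the same formula. It is ordered, and each entry involves at most $3mn$ rounded factors. □

By (3), this replacement changes every objective value by a factor $1\pm O(\eta)$. For Theorem 5.3, first insert the no-purchase column, which has attribute 0. After rounding, divide each row by its no-purchase entry. The columns then remain monotone.

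## References

Adamaszek A, Wiese A (2013) Approximation schemes for maximum weight independent set of rectangles. *Proc. 54th IEEE Sympos. Foundations Comput. Sci.*, 400–409.

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237:123–134.

Aouad A, Farias V, Levi R (2021) Assortment optimization under consider-then-choose choice models. *Management Sci.* 67(6):3368–3386.

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6):1661–1669.

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

Cohen-Addad V, de Mesmay A, Rotenberg E, Roytman A (2018) The bane of low-dimensionality clustering. *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*, 441–456.

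Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70(2):893–904.

Feldman J, Topaloglu H (2018) Capacitated assortment optimization under the multinomial logit model with nested consideration sets. *Oper. Res.* 66(2):380–391.

Gaur V, Honhon D (2006) Assortment planning and inventory decisions under a locational choice model. *Management Sci.* 52(10):1528–1543.

Greengard L, Rokhlin V (1987) A fast algorithm for particle simulations. *J. Comput. Phys.* 73(2):325–348.

Kallus N, Udell M (2020) Dynamic assortment personalization in high dimensions. *Oper. Res.* 68(4):1020–1037.

Lipton RJ, Tarjan RE (1979) A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36(2):177–189.

McFadden D, Train K (2000) Mixed MNL models for discrete response. *J. Appl. Econometrics* 15(5):447–470.

Mittal S, Schulz AS (2013) A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.* 61(2):386–397.

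Mustafa NH, Raman R, Ray S (2015) Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. *SIAM J. Comput.* 44(6):1650–1669.

Papadimitriou CH, Yannakakis M (2000) On the approximability of trade-offs and optimal access of Web sources. *Proc. 41st IEEE Sympos. Foundations Comput. Sci.*, 86–92.

Pham HG, Mai T (2024) Outer approximation and super-modular cuts for constrained assortment optimization under mixed-logit model. arXiv:2407.18532.

Poljak S (1974) A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* 15(2):307–309.

Rusmevichientong P, Shmoys D, Tong C, Topaloglu H (2014) Assortment optimization under the multinomial logit model with random choice parameters. *Production Oper. Management* 23(11):2023–2039.

Woeginger GJ (2000) When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* 12(1):57–74.
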